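# A Short Analysis of Interior-Point Methods for Linear Programming with Variable Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of Todd's convergence theorems for a path-following method and a potential-reduction method for linear programming with variable upper bounds. The algorithms, constants and hypotheses are his. The problem is strictly feasible, with independent equality constraints and a nonempty bounded optimal set. The first method starts near the central path. The second needs a nonconstant objective and starts from a strictly feasible point and a lower bound. The main step is to compute the cost of a Newton direction twice, from its own Newton system and from the preceding one. No self-concordance, projection theorem, least-squares characterization of proximity, or reduction to standard form is needed.

**Key words:** linear programming, variable upper bounds, logarithmic barrier, Newton's method, path-following, potential reduction.

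**Running Header:** A Short Analysis for Variable Upper Bounds

## 1 Introduction

Our purpose is to prove the two convergence theorems of Todd [15, Theorems 3.1 and 3.2] directly from the linear system that his algorithms solve. The path-following theorem will follow from one identity between consecutive Newton steps. The potential-reduction theorem needs a standard estimate for the logarithm and a short compactness argument. We use no result of [15].

Variable upper bounds were treated implicitly by Schrage [14] in the simplex method and by Choi and Goldfarb [2] in a primal-dual interior-point method. Todd's analysis follows Freund and Todd [4]. It uses a Taylor estimate involving the local norms at two points, two projection theorems, and a separate theorem on dual feasibility. The general theory of Nesterov and Nemirovskii [9] does not replace this work: its standard estimate takes a Newton step of length $\delta$ to one of length at most $\delta^2/(1-\delta)^2$, which is too weak at Todd's radius $\delta=\frac12$. The recent analysis of Papp and Varga [10] for general cones uses radii of at most $\frac14$. Mehlhorn and Saxena [8] give an elementary treatment of a different, primal-dual, method.

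The closest work, and the simplest earlier route to the path-following theorem that we know, is that of Roos and Vial [13]; see also [12]. They measure proximity by a least-squares problem over dual solutions and identify its residual with the Newton step. They then estimate the effects of the step and of the parameter update. To apply their result here, one also adds slacks, eliminates the free variables, and checks that the steps, dual iterates and norms are preserved.

We take from Roos and Vial the form of the dual estimate and the use of $(1-h)(1+h)=1-h^2$. We dispense with the reformulation and the least-squares problem, and a single scalar equation, (2.7) below, accounts for both the step and the update. That equation comes from the orthogonality that also underlies their least-squares problem. Our proof is thus a shortcut through their argument, and we claim no new complexity bound.

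Partition the indices $1,\dots,n$ into sets $J,K,L,F$, and let $\pi$ map $J$ onto $K$. The variable upper bounds and sign restrictions define the cone

$$C:=\{x\in\mathbb R^n:\ 0\le x_j\le x_{\pi(j)}\ (j\in J),\quad x_\ell\ge 0\ (\ell\in L)\}.$$

List these inequalities as

$$g_i^\top x\ge0,\qquad i=1,\dots,\nu,\qquad \nu:=2|J|+|L|. \tag{1.1}$$

We take $\nu\ge1$; in the notation of [15], $\nu=2p$. Our proofs use only the description (1.1), with nonzero $g_i$. For an $m\times n$ matrix $A$, the primal and dual problems are

$$(P)\quad \min\{c^\top x: Ax=b,\ x\in C\},\qquad (D)\quad \max\{b^\top y: A^\top y+s=c,\ s\in C^*\},$$

where $C^*:=\{s: s^\top x\ge 0\text{ for all }x\in C\}$. Feasible solutions satisfy $c^\top x-b^\top y=x^\top s\ge0$. Let $F^0(P)$ consist of the feasible $x$ in $\operatorname{int}C$, and $F^0(D)$ of the feasible $(y,s)$ with $s$ in the relative interior of $C^*$. As in [15], the standing hypotheses are:

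**(A1)** $F^0(P)\neq\emptyset$;

**(A2)** $(P)$ attains its optimal value $z^*$, and does so on a bounded set;

**(A3)** the rows of $A$ are linearly independent.

From (A2) we get

$$Av=0,\quad v\in C,\quad c^\top v\le0\quad\Longrightarrow\quad v=0, \tag{1.2}$$

since adding any positive multiple of such a $v$ to an optimal solution gives another one.

Section 2 studies the Newton step, and Section 3 applies the results to the two algorithms.

## 2 Analysis

Section 2.1 fixes notation for the barrier. Section 2.2 reads a dual solution off the Newton system, and Section 2.3 compares two consecutive systems.

### 2.1 The barrier and its norms

For $x\in\operatorname{int}C$, put $\Psi(x):=-\sum_i\ln g_i^\top x$ and $r_i:=g_i/(g_i^\top x)$. Then

$$r_i^\top x=1,\qquad \nabla\Psi(x)=-\sum_i r_i,\qquad H:=\nabla^2\Psi(x)=\sum_i r_ir_i^\top. \tag{2.1}$$

The local norms of [15] are $\|d\|_x:=(d^\top Hd)^{1/2}$ and, for $v$ in the range of $H$, $\|v\|_x^*:=(v^\top H^\dagger v)^{1/2}$, where $H^\dagger$ is the pseudoinverse. The dual norm is needed only to state Todd's theorem, and we use only the equation $\|Hd\|_x^*=\|d\|_x$.

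### 2.2 Newton steps and dual solutions

Given $x\in F^0(P)$ and $\mu>0$, the Newton system for minimizing $c^\top x+\mu\Psi(x)$ subject to $Ax=b$ is

$$Ad=0,\qquad A^\top y+s=c,\qquad s=-\mu(\nabla\Psi(x)+Hd). \tag{2.2}$$

This is the system of [15, Theorem 2.7], where the unknown $\hat d$ is $-\mu d$.

It has exactly one solution. Indeed, eliminating $s$ leaves a square system, whose homogeneous form is $\mu Hd=A^\top y$, $Ad=0$. These equations give $d^\top Hd=0$, so every $g_i^\top d$ vanishes and $\pm d\in C$. Hence $d=0$ by (1.2), and $y=0$ by (A3).

We call the solution $(d,y,s)$ the *Newton triple* at $(x,\mu)$, and set

$$h_i:=r_i^\top d,\qquad \delta=\delta(x,\mu):=\|d\|_x=\Big(\sum_i h_i^2\Big)^{1/2}.$$

Todd calls $x$ *$\beta$-close* to the central point $x(\mu)$ when $\delta(x,\mu)\le\beta$. The definitions and the Cauchy–Schwarz inequality give

$$|h_i|\le\delta,\qquad \Big|\sum_i h_i\Big|\le\delta\sqrt\nu, \tag{2.3}$$

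$$g_i^\top(x+td)=(1+th_i)\,g_i^\top x, \tag{2.4}$$

and, by (2.1), the last equation of (2.2) reads

$$s=\mu\sum_i(1-h_i)\,r_i. \tag{2.5}$$

**Proposition 2.1** *If $\delta<1$, then $(y,s)\in F^0(D)$ and $x^\top s\le\mu(\nu+\delta\sqrt\nu)$.*

**Proof.** By (2.3) and (2.5), $s$ is a combination of the $g_i$ with positive coefficients. So is every nearby point of their span, and all such combinations lie in $C^*$. Also, $C^*$ lies in this span, because $C$ contains its orthogonal complement. Hence $s$ is in the relative interior of $C^*$. Finally, $x^\top s=\mu(\nu-\sum_ih_i)$, and (2.3) applies. □

### 2.3 Two consecutive Newton steps

**Proposition 2.2** *Suppose $\delta<1$ and $0<\alpha\le1$. Then $x^+:=x+d\in F^0(P)$, and*

$$\alpha\,\delta(x^+,\alpha\mu)\le\delta^2+(1-\alpha)\sqrt\nu. \tag{2.6}$$

**Proof.** Strict feasibility follows from $Ad=0$, (2.3) and (2.4). Mark quantities at $(x^+,\alpha\mu)$ with a plus sign. By (2.4), $r_i=(1+h_i)r_i^+$, so (2.5) at the two points gives

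$$s=\mu\sum_i(1-h_i^2)\,r_i^+,\qquad s^+=\alpha\mu\sum_i(1-h_i^+)\,r_i^+.$$

Since $Ad^+=0$, both $s^\top d^+$ and $(s^+)^\top d^+$ equal $c^\top d^+$. Equating them yields

$$\alpha(\delta^+)^2=\sum_ih_i^2h_i^+-(1-\alpha)\sum_ih_i^+. \tag{2.7}$$

By (2.3) at the new point, the right side is at most $\big(\delta^2+(1-\alpha)\sqrt\nu\big)\delta^+$. □

## 3 Algorithms

Each of Todd's methods computes one Newton triple per iteration. The first prescribes the values of $\mu$ in advance, while the second derives them from a lower bound on $z^*$. The linear systems are unchanged, so the techniques in [15, Section 2.4] for solving them still apply. As in [15], a suitable starting point is taken as given.

### 3.1 The path-following method

This method takes a full Newton step and then multiplies $\mu$ by a fixed factor, in the tradition of Renegar [11], Gonzaga [5], and Roos and Vial [13].

**Theorem 3.1** *Assume (A1)–(A3). Let $x^0\in F^0(P)$ and $\mu_0>0$ satisfy $\delta(x^0,\mu_0)\le\frac12$, and put*

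$$\alpha:=1-\frac1{2+4\sqrt\nu},\qquad \mu_k:=\alpha^k\mu_0.$$

*For $k=0,1,\dots$, let $(d^k,y^k,s^k)$ be the Newton triple at $(x^k,\mu_k)$, and let $x^{k+1}:=x^k+d^k$. Then for all $k$:*

*(i) $x^k\in F^0(P)$ and $(y^k,s^k)\in F^0(D)$;*

*(ii) $\|s^k/\mu_k+\nabla\Psi(x^k)\|^*_{x^k}\le\frac12$;*

*(iii) $(x^k)^\top s^k\le\alpha^k\mu_0\big(\nu+\frac12\sqrt\nu\big)$.*

*In particular, the duality gap is at most $\epsilon>0$ whenever $k\ge(2+4\sqrt\nu)\ln\big(3\nu\mu_0/(2\epsilon)\big)$.*

**Proof.** Our $\alpha$ satisfies $\frac14+(1-\alpha)\sqrt\nu=\frac\alpha2$. Hence Proposition 2.2 shows inductively that $x^k\in F^0(P)$ and $\delta(x^k,\mu_k)\le\frac12$. Proposition 2.1 now gives (i) and (iii). By (2.2), the vector in (ii) is $-\nabla^2\Psi(x^k)d^k$, whose dual norm is $\delta(x^k,\mu_k)$. The last assertion follows from (iii), since $\alpha\le e^{-(1-\alpha)}$ and $\sqrt\nu\le\nu$. □

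The iteration bound is $O(\sqrt p\,\ln(p\mu_0/\epsilon))$. Theorem 3.1 of [15] is printed with the larger factor $p$, although the discussion preceding it obtains $\sqrt p$.

### 3.2 The potential-reduction method

Here we assume, with [15], that $c^\top x$ is not constant on the feasible region. It then exceeds $z^*$ throughout $F^0(P)$, since a linear function minimized at a relative interior point is constant. Fix $q\ge\nu+\sqrt\nu$. For $x\in F^0(P)$ and $z\le z^*$, define

$$\Delta:=c^\top x-z>0,\qquad \phi(x,z):=q\ln\Delta+\Psi(x).$$

An iteration computes the Newton triple at $(x,\mu)$ with $\mu:=\Delta/q$, and moves to

$$(x',z'):=\begin{cases}\big(x+\frac{2}{5\delta}d,\ z\big)&\text{if }\delta\ge\frac45,\\[2pt] (x,\ b^\top y)&\text{if }\delta<\frac45.\end{cases} \tag{3.1}$$

This is Todd's iteration; his projected gradient $\tilde d$ is $-d$. The estimate below is the familiar one of Gonzaga [6], Ye [16] and Freund [3], which goes back to Karmarkar [7]. We obtain it from (2.5).

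**Proposition 3.1** *We have $x'\in F^0(P)$, $z'\le z^*$, and $\phi(x',z')\le\phi(x,z)-\frac16$.*

**Proof.** The first two assertions follow from (2.3) and (2.4) when $\delta\ge\frac45$, and from Proposition 2.1 and weak duality otherwise. Thus $\Delta':=c^\top x'-z'>0$, and $\ln u\le u-1$ gives

$$\phi(x',z')-\phi(x,z)\le(\Delta'-\Delta)/\mu+\Psi(x')-\Psi(x). \tag{3.2}$$

If $\delta<\frac45$, then $x'=x$ and $\Delta'=x^\top s$. By Proposition 2.1, the right side of (3.2) is at most $\nu+\frac45\sqrt\nu-q\le-\frac15$.

If $\delta\ge\frac45$, put $t:=2/(5\delta)$. By (2.5), $\Delta'-\Delta=t\,s^\top d=t\mu(\sum_ih_i-\delta^2)$. For $|a|\le\frac25$, the power series of the logarithm gives $a-\ln(1+a)\le a^2/(2(1-|a|))\le\frac56a^2$. Using (2.4), we find that the right side of (3.2) is

$$-t\delta^2+\sum_i\big(th_i-\ln(1+th_i)\big)\le-t\delta^2+\tfrac56t^2\delta^2=-\tfrac25\delta+\tfrac2{15}\le-\tfrac{14}{75}<-\tfrac16.\qquad\square$$

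To pass from the potential to the gap, Todd refers to an analysis of Anstreicher [1]. We use a standard recession argument instead.

**Theorem 3.2** *Assume (A1)–(A3), and that $c^\top x$ is not constant on the feasible region. Let $q\ge\nu+\sqrt\nu$, $x^0\in F^0(P)$ and $z^0\le z^*$, and generate $(x^k,z^k)$ by (3.1). Then there is a constant $B$ such that for all $k$:*

*(i) $x^k\in F^0(P)$ and $z^k\le z^*$;*

*(ii) $\phi(x^k,z^k)\le\phi(x^0,z^0)-k/6$;*

*(iii) $c^\top x^k-z^k\le B\exp(-k/(6q))$.*

**Proof.** Proposition 3.1 gives (i) and (ii). Write $\Delta_k:=c^\top x^k-z^k$. Exponentiating (ii), we obtain

$$\Delta_k^q\le M\,\|x^k\|_2^{\nu}\,e^{-k/6},\qquad M:=e^{\phi(x^0,z^0)}\prod_i\|g_i\|_2. \tag{3.3}$$

It therefore suffices to show that the $x^k$ are bounded. If they are not, pass to a subsequence on which $\|x^k\|_2\to\infty$ and $x^k/\|x^k\|_2$ tends to a unit vector $v$. Then $Av=0$ and $v\in C$. Since $q>\nu$, (3.3) gives $\Delta_k/\|x^k\|_2\to0$. As $c^\top x^k\le z^*+\Delta_k$, it follows that $c^\top v\le0$, contradicting (1.2). □

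Part (iii) was deduced from (i) and (ii) alone. It therefore also holds when the steps and lower bounds are improved by line searches that preserve (i) and (ii).
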